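\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Test-Optional Admissions with Scarce Seats\\ and a Divided Society}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dessein, Frankel, and Kartik derive a college's optimal test-optional policy under social pressure when seats are unlimited, payoffs are separable across students and affine in scores, and society holds a single opinion. This paper removes those restrictions and optimizes over general mechanisms. We assume a continuum of students with atomless scores, utilities that are nondecreasing in the score, and no aggregate randomization. For arbitrary preferences and constraints over the makeup of the class, every mechanism is dominated by a score cutoff combined with a lottery for admission without a score. If those preferences are concave in finitely many statistics and a constraint qualification holds, the optimum is characterized by a virtual utility and a finite-dimensional max--min problem. A class size that binds both the college and society changes the conclusions. Society can then gain from test optional. In a normal specification with preference gap $\eps$, the college's loss from social pressure falls from order $\eps^2$ to $\exp(-\Theta(1/|\eps|))$, and we find the exact constant in the exponent.
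\end{abstract}

\section{Introduction}
\label{sec:intro}

Many colleges let applicants decide whether to report a standardized test score. A college that cared only about whom it admits would have little reason to do so, since under broad conditions it could require scores and then use them as it pleased \citep{DFKpuzzle}. \citet{DFK}, henceforth DFK, explain the practice through social pressure. Their college pays a cost when a Bayesian observer, ``society,'' would have decided a case differently on the same evidence. Pooling applicants who withhold their scores reduces that cost.

DFK's main result, their Propositions 2 and 3, describes the optimal policy for each group of applicants with common non-test characteristics.\footnote{Numbered references to DFK follow the version arXiv:2304.07551.} If the college is more selective than society about the group, it rejects non-submitters and admits above a cutoff at least as high as its test-mandatory one. If it is less selective, it either admits the whole group without scores or does no better than under test mandatory. In both cases society is weakly worse off.

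That solution treats one group at a time, which is possible because no admission decision affects the value of another. A selective college, however, has a fixed number of seats and cares about the balance of its class. DFK point out both omissions in their Section 6.1 and leave them open. Adding a multiplier to the college's problem does not suffice to handle them. When seats are scarce, a critic's complaint is that one applicant was admitted \emph{instead of} another. Whether an admission is objectionable then depends on what the critic knows about the students rejected from every other group.

This paper solves the problem with those interactions. Our model, in \hyperref[sec:model]{Section \ref*{sec:model}}, has a continuum of students with atomless scores. Society consists of any finite number of audiences. Each party has a utility that is nondecreasing in the score, and also has preferences or constraints over the admission rates of different groups. The college may use any mechanism, with private messages and random requests for scores, provided that submitted scores become public and randomization is independent across students.

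Proposition \ref{prop:simple} shows that every such mechanism is dominated by a \emph{simple policy}. In each group, a randomly chosen share of students is admitted without scores, and the rest are admitted if they submit a score above a cutoff. The dominating policy does not depend on anyone's preferences. It keeps each group's admission rate, weakly improves the class, and weakly lowers disagreement with every possible audience at once. Apart from an obvious normalization, the family of simple policies cannot be reduced.

Proposition \ref{prop:optimal}, the main result, finds the optimum when preferences over the makeup of the class are concave in $k$ statistics and a constraint qualification holds. Each cutoff is the point at which a \emph{virtual utility} changes sign. This is the college's utility plus the weighted utilities of the audiences, except that each audience is left out on an interval of scores where pooling silences it. A comparison of two integrals determines which groups are admitted without scores. All utilities are net of shadow prices, which solve a finite-dimensional max--min problem. Lotteries are needed in at most $k$ groups, and in none if non-test characteristics are atomless. DFK's result for atomless scores is the case of one audience, affine utilities, and $k=0$.

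Section \ref{sec:further} considers a college and a single audience that both take the class size as fixed. DFK conjecture that test optional remains useful against social pressure under a capacity constraint. We confirm this and find that it can be far more effective than in their model. Hiding the scores of rejected students can lower the standard against which admitted students are judged. With finitely many groups, continuous and strictly increasing utilities, and interior cutoffs, a college whose preferences are close enough to society's admits its ideal class at no cost, however intense the pressure (Proposition \ref{prop:firstbest}). In a normal specification with preference gap $\eps$, its loss is exponentially small in $1/|\eps|$, whereas the loss is of order $\eps^2$ both under test mandatory and in DFK's model (Proposition \ref{prop:normal}). Finally, an example reverses two of DFK's welfare conclusions: society strictly gains from test optional, and so does a group about which the college is more selective than society.

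\paragraph{Related literature.} DFK is the closest work. The disagreement cost, the observation that its convexity rewards pooling, and the two basic policies for a group are theirs. Their Appendix B, which draws on a note by Frankel and Kartik, shows that these policies are optimal among one-shot admission rules in the separable model. Its exchange of low-scoring admits for high-scoring rejects is one step of our Lemma \ref{lem:pointwise}. Its derandomization step changes admission rates, so it is unavailable when seats are scarce. We know of no later solution of the model with capacity constraints or composition preferences. Scarce seats and diversity do appear in admissions models without social pressure, such as \citet{CE} and \citet{GLM}.

We organize incentive constraints around the admission probability that a student can secure without evidence. This idea comes from \citet{BDL14}, who study allocation with costly verification; \citet{EK} obtain a related combination of merit and lottery when audits are limited. In those papers the cost or supply of verification is exogenous. Here the cost of seeing a score depends on an observer's beliefs about the whole applicant pool. Conditions under which randomization is unnecessary with hard evidence are given by \citet{GR} and \citet{BDL19}, for principals who do not care about such beliefs. On the technical side, we represent a subtracted convex term by its conjugate, as in \citet{Toland}, and remove lotteries by the extreme-point argument of \citet{Lindenstrauss}.

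\section{An Illustrative Example}
\label{sec:example}

There are two equally large groups of applicants, athletes and non-athletes. Scores in each group are uniform on $[0,100]$, and half of all applicants are to be admitted. Society ranks applicants by score, so it would use a cutoff of $50$ for everyone. The college gives athletes a bonus of $20$ points, so it would like cutoffs of $40$ for athletes and $60$ for the others. If it must observe scores and weighs disagreement equally with its own utility, it compromises at $45$ and $55$.

\paragraph{Judging each decision separately.} Suppose, as in DFK, that seats are unlimited and that $50$, $40$, and $60$ are fixed standards. Under test optional, the college can use its preferred cutoff of $60$ for non-athletes. The rejected ones withhold their scores, which average $30$, and society has no objection. Nothing comparable works for athletes. An admitted athlete who submits a $42$ is visibly below society's standard. The only way to hide such a score is to admit all athletes, which is too costly here, so their cutoff stays at $45$.

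\paragraph{Judging the class.} Now suppose society recognizes that the seats must be filled, and objects only if it can pick a better class from the same files. Let the college use the cutoffs $40$ and $60$, with rejected students withholding their scores. Society sees rejected athletes who average $20$ and rejected non-athletes who average $30$. Every admitted student has scored above $40$. Society knows that some rejected non-athletes scored near $60$, but it cannot tell which ones. No exchange would improve the class by its lights, and the college obtains its first best.

Hiding the scores of one group has thus made it costless to favor another. Society's standard has become an outcome of the testing policy, and the general solution must determine the two together.

\section{A Model of Class Selection under Social Pressure}
\label{sec:model}

\subsection{Model Primitives}

\paragraph{Observables and test scores.} There is a unit mass of students. Each has a public \emph{observable} $x$, drawn from a probability space $(\mathcal X,F)$, and a private test score whose distribution given $x$ is atomless. We measure the score by its percentile given $x$. Thus the score $t$ is uniform on $(0,1)$ and independent of $x$; examples use raw scores when that is more convenient. An integral without limits is over $t\in(0,1)$ at a fixed $x$. Statements about observables hold for almost every $x$. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

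\paragraph{Preferences.} A \emph{class} is a measurable function $a(x,t)\in[0,1]$ giving each type's admission probability. Its \emph{admission rates} are $q_a(x):=\int a$. The parties are the college, $c$, and audiences $j=1,\dots,J$. Party $i$ values a class at
\[
W^i(a):=\E[a(x,t)u^i(x,t)]+w^i(q_a).
\]
The utility $u^i$ is integrable and nondecreasing in $t$. The \emph{composition preference} $w^i$ is an arbitrary function of the profile of admission rates, with values in $[-\infty,\infty)$ and bounded above. The value $-\infty$ represents a constraint, such as a class size, a quota, or a financial-aid budget. A class is \emph{feasible} if every $w^i(q_a)$ is finite, and the college must choose a feasible class.

\paragraph{Mechanisms.} The college commits to a procedure that ends with a public \emph{record} $R$ for each student. The record shows $x$, the decision $A\in\{0,1\}$, whether the score was submitted ($S=1$) or not ($S=0$), and the score itself if $S=1$. It may show more. Given the student's behavior, the procedure induces a Markov kernel from types to records. Let
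\[
a(x,t):=\Pr(A=1\mid x,t),\qquad n(x,t):=\Pr(A=1,S=0\mid x,t).
\]
Students maximize their admission probability. Type $(x,t)$ can imitate type $(x,t')$ up to any point at which the latter would submit a score. Optimal behavior therefore implies
\begin{equation}
\label{eq:IC}
n(x,t')\le a(x,t)\qquad\text{for all }x,t,t'.
\end{equation}
We call any kernel satisfying \eqref{eq:IC} a \emph{mechanism}.

\paragraph{College's problem.} A class $b$ is \emph{selectable} if it could be chosen from the records, that is, if $b(x,t)=\E[\beta(R)\mid x,t]$ for some measurable $\beta$ with values in $[0,1]$. The college's own class $a$ is selectable. Audience $j$'s \emph{disagreement} is its gain from choosing the class itself:
\begin{equation}
\label{eq:D}
D^j:=\sup_{b\text{ selectable}}W^j(b)-W^j(a).
\end{equation}
Given pressure intensities $\delta_j>0$, the college chooses a mechanism to maximize
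\[
U:=W^c(a)-\sum_j\delta_jD^j .
\]
When there is one audience, we call it society, label it $s$, and write $\delta$ for its intensity.

\subsection{Discussion of the Model}

If $w^j\equiv0$, audience $j$ selects each student whose posterior value $m=\E[u^j\mid R]$ is positive. Then $D^j=\E[(1-A)m^++Am^-]$, which is DFK's expected disagreement. Their model is the case $J=1$ and $w^c\equiv w^s\equiv0$, with utilities affine in the raw score. Our formulation accommodates both audiences that respect the college's constraints and audiences that ignore them.

The definition of a mechanism covers any number of rounds of communication, random requests for scores, and unverifiable messages that stay off the record. We retain DFK's assumptions that a score is submitted whole or not at all, and that society sees any submitted score. Randomization is independent across students. There is consequently no aggregate uncertainty, and one student's record carries no information about another's score.

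\subsection{Test-Mandatory Admissions}

A mechanism is \emph{test mandatory} if $S=1$ always. Every class is then selectable, so the supremum in \eqref{eq:D} is a constant. The college maximizes
\begin{equation}
\label{eq:mandatory}
W^c(a)+\sum_j\delta_jW^j(a).
\end{equation}
Each audience's preferences thus receive full weight in every decision.

\section{Test-Optional Admissions}
\label{sec:analysis}

\subsection{Simple Policies}

A \emph{simple policy} is a pair of measurable functions $p,\tau:\mathcal X\to[0,1]$. A student with observable $x$ first enters a public lottery. With probability $p(x)$ the student receives a \emph{waiver} and is admitted without a score. Otherwise the student is admitted if and only if they submit a score above $\tau(x)$. Students submit exactly when submission changes the decision, which is a best response and follows DFK's convention. The record shows only $x$, the lottery outcome, any submitted score, and the decision. The admission rate is $q=1-(1-p)\tau$.

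When $p(x)\in\{0,1\}$, this is one of DFK's imputation policies. The value $p(x)=1$ corresponds to imputing the highest score and accepting everyone. The value $p(x)=0$ corresponds to imputing $\tau(x)$ and rejecting non-submitters.

Say that one mechanism \emph{dominates} another if they have the same admission rates and, for every specification of preferences under which those rates are feasible, the first has a weakly higher $W^c$ and a weakly lower $D^j$ for every $j$.

\begin{proposition}
\label{prop:simple}
\leavevmode
\begin{enumerate}
\item Every mechanism is dominated by a simple policy with $\tau>0$.
\item If one simple policy with $\tau>0$ dominates another, the two have the same waiver probabilities and the same class. Hence a mechanism that dominates such a policy gives the same $W^c$ and the same $D^j$ as that policy, for all preferences.
\end{enumerate}
\end{proposition}

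The requirement $\tau>0$ says only that a group admitted in its entirety is not asked for scores. No concavity or continuity of the composition preferences is needed. Because all disagreements fall together, the proposition also applies to a college that cares about its most dissatisfied audience, or that must keep each $D^j$ below some limit.

For the intuition, let $p(x)$ be the highest probability with which any type at $x$ is admitted without a score. By \eqref{eq:IC}, all types at $x$ are admitted with at least that probability. The college may as well grant this common part by lottery, which reveals nothing. Any admission beyond it requires a visible score, and all parties prefer those seats to go to the highest scorers. Doing so also makes the rejected students look as weak as possible, and pooling them hides the best among them. These changes reduce disagreement whatever standard an audience applies to the group. The argument therefore survives when that standard depends on the rest of the class.

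\subsection{The Optimal Policy}

To identify the best simple policy, we add structure to the composition preferences.

\begin{assumption}
\label{ass:concave}
There is an integrable $g:\mathcal X\to\Reals^k$ such that $w^i(q)=\omega^i(\E[qg])$ for each party $i$, where $\omega^i:\Reals^k\to[-\infty,\infty)$ is concave and upper semicontinuous. All the $\omega^i$ are finite at some common point $z_0$ in the interior of $Z:=\{\E[qg]:q:\mathcal X\to[0,1]\text{ measurable}\}$.
\end{assumption}

We call $z=\E[q_ag]$ the \emph{statistics} of the class. Its coordinates might be total enrollment, enrollment from each region, and spending on aid. The assumption permits equality constraints. The case $k=0$ is the separable model.

\paragraph{Shadow prices.} Give the college a price vector $\lambda\in\Reals^k$, and give each audience a price vector $\rho^j\in\Reals^k$. Write $\rho=(\rho^1,\dots,\rho^J)$ and $\bar\rho:=\sum_j\delta_j\rho^j$. The \emph{net utilities} are
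\[
v^c:=u^c-\lambda\cdot g,\qquad v^j:=u^j-\rho^j\cdot g .
\]
Let $\Omega:=\omega^c+\sum_j\delta_j\omega^j$, and define the conjugates
\[
\sigma^j(r):=\sup_{z\in\Reals^k}\{\omega^j(z)+r\cdot z\},\qquad
\sigma(r):=\sup_{z\in\Reals^k}\{\Omega(z)+r\cdot z\}.
\]
Let $\mathcal P$ be the set of $\rho$ with $\sigma^j(\rho^j)<\infty$ for all $j$.

\paragraph{Virtual utility.} Audience $j$ is \emph{silent} at $(x,t)$ if
\[
v^j(x,t)>0\ge\int_0^tv^j(x,t')\dd t' .
\]
Such an audience would want a student known to have score $t$, but does not object to rejecting the pool of scores up to $t$. The college's \emph{virtual utility} is
\begin{equation}
\label{eq:Psi}
\Psi(x,t):=v^c(x,t)+\sum_{j\text{ not silent at }(x,t)}\delta_jv^j(x,t).
\end{equation}
Although audiences drop out of this sum and return to it as $t$ rises, $\Psi(x,\cdot)$ is nondecreasing (Lemma \ref{lem:virtual}). Define also
\[
B(x):=\sum_j\delta_j\min\Big\{\int(v^j)^+,\int(v^j)^-\Big\},\qquad C(x):=\int\Psi^- .
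\]
Both are gains relative to admitting everyone at $x$ with scores on display. The college gains $B(x)$ by waiving the scores, and it gains $C(x)$ by imposing the best cutoff. Finally, let
\begin{align*}
V(x)&:=\int\Big(v^c-\sum_j\delta_j(v^j)^-\Big)+\max\{B(x),C(x)\},\\
\mathcal L(\lambda,\rho)&:=\E[V(x)]+\sigma(\lambda+\bar\rho)-\sum_j\delta_j\sigma^j(\rho^j).
\end{align*}
The dependence of $\Psi$, $B$, $C$, and $V$ on the prices is left implicit.

\begin{proposition}
\label{prop:optimal}
Suppose Assumption \ref{ass:concave} holds.
\begin{enumerate}
\item Some simple policy is optimal among all mechanisms. The optimal payoff is
\begin{equation}
\label{eq:maxmin}
\max_{\rho\in\mathcal P}\ \min_{\lambda\in\Reals^k}\ \mathcal L(\lambda,\rho),
\end{equation}
and both extrema are attained.
\item A simple policy $(p,\tau)$ is optimal if and only if, at some prices that solve \eqref{eq:maxmin}:
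\begin{enumerate}
\item $p(x)=1$ where $B(x)>C(x)$, and $p(x)=0$ where $B(x)<C(x)$;
\item where $p(x)<1$, $\Psi(x,t)\le0$ for $t<\tau(x)$ and $\Psi(x,t)\ge0$ for $t>\tau(x)$;
\item the statistics of the class maximize $\Omega(z)+(\lambda+\bar\rho)\cdot z$ over $z\in\Reals^k$.
\end{enumerate}
\item Some optimal simple policy has $p(x)\in\{0,1\}$ outside at most $k$ atoms of $F$. In particular, if $F$ is atomless, a deterministic imputation policy is optimal among all mechanisms.
\end{enumerate}
\end{proposition}

The two kinds of prices play different roles in \eqref{eq:maxmin}. The college's price $\lambda$ is an ordinary multiplier. The audiences' prices are \emph{maximized} over. The reason is that the value of an audience's best alternative class is a minimum over its prices, and that value enters the college's payoff with a negative sign. In effect, the college chooses the standards by which it will be judged, and designs its disclosure policy to suit them.

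The bound of $k$ atoms cannot be lowered. Take $k$ equally likely observables, and require the college to admit exactly three quarters of each. Let $u^c=0$, $u^s=t-1/2$, and $w^s\equiv0$. The policy $(p,\tau)=(3/4,1)$ causes no disagreement. At any observable, $p=1$ is infeasible, while $p=0$ forces $\tau=1/4$ and causes disagreement.

\paragraph{The separable case.} To recover DFK's result, take $k=0$ and one audience, with strictly increasing utilities. Let $t^c$, $t^s$, and $t^*$ be the points of $[0,1]$ at which $u^c$, $u^s$, and $u^c+\delta u^s$ turn positive at a given $x$. Let $t^\circ$ be the largest $t$ with $\int_0^tu^s\le0$. Then $\Psi=u^c$ between $t^s$ and $t^\circ$, and $\Psi=u^c+\delta u^s$ elsewhere.

If the college is more selective ($t^s<t^c$), then $\Psi$ changes sign at the median of $t^*$, $t^\circ$, and $t^c$. Moreover $B\le\delta\int(u^s)^-\le C$, so no waiver is needed. This is DFK's Proposition 3, together with their formula for the cutoff. If the college is less selective ($t^c<t^s$), then $\Psi$ changes sign at $t^*$, so the college either uses the test-mandatory cutoff or admits everyone without scores. This is their Proposition 2. Our result also tells us which alternative applies: admitting everyone is optimal if and only if
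\[
\delta\min\Big\{\int(u^s)^+,\int(u^s)^-\Big\}\ \ge\ \int(u^c+\delta u^s)^- .
\]

\section{Further Results}
\label{sec:further}

This section studies a \emph{fixed class size}. There is one audience, and both it and the college must fill exactly $K\in(0,1)$ seats. Formally, $g\equiv1$, and $\omega^c=\omega^s$ equals $0$ at $K$ and $-\infty$ elsewhere. Assumption \ref{ass:concave} holds, both prices are scalars, and $\mathcal L=\E[V]+\lambda K$.

\subsection{Escaping Social Pressure}

When $u^i$ is strictly increasing in $t$, party $i$ has a unique ideal class, namely the mass $K$ of students with the highest $u^i$. Let $\tau^i(x)\in[0,1]$ be its cutoff at $x$. The college's \emph{first best} is to admit its ideal class with no disagreement.

\begin{proposition}
\label{prop:firstbest}
Suppose the class size is fixed and $u^c$ and $u^s$ are strictly increasing in $t$.
\begin{enumerate}
\item If $\tau^s>0$ and the optimal test-mandatory mechanism causes any disagreement, then a simple policy with $p\equiv0$ is strictly better for the college.
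\item Test mandatory attains the first best if and only if $\tau^c=\tau^s$. Some mechanism attains the first best if and only if there is a number $\rho$ such that
\begin{equation}
\label{eq:FB}
\begin{aligned}
&\E[u^s\mid x,\,t\le\tau^c(x)]\le\rho\le u^s(x,t')\ \text{ for all }t'>\tau^c(x)&&\text{where }0<\tau^c(x)<1,\\
&\E[u^s\mid x]\ge\rho&&\text{where }\tau^c(x)=0,\\
&\E[u^s\mid x]\le\rho&&\text{where }\tau^c(x)=1.
\end{aligned}
\end{equation}
\item Suppose $\mathcal X$ is finite, $u^s$ is continuous in $t$, and $0<\tau^s<1$. There is $\eta>0$ such that, whenever $\sup|u^c-u^s|\le\eta$, a simple policy with $p\equiv0$ attains the first best for every $\delta$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:FB} compares the \emph{marginal} admitted student in each group with the \emph{average} rejected student in every group. The distance between margin and average gives the college room to depart from society's ranking in either direction. Within that room, the intensity of pressure is irrelevant. In DFK's model there is no such room on the lenient side: with full-support scores, an interior cutoff below society's standard always causes disagreement.

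\subsection{The Loss from Pressure with Normal Scores}

With a continuum of observables, the distance between margin and average need not be bounded away from zero. We quantify the college's loss in a normal specification. Let $x$ and the raw score $t$ be independent standard normal variables, and let
\begin{equation}
\label{eq:normal}
u^s=\gamma x+t,\qquad u^c=(\gamma+\eps)x+t,\qquad\gamma>0 .
\end{equation}
The college puts less relative weight on the test than society does when $\eps>0$, and more when $\eps<0$.\footnote{DFK's leading linear specification takes this form when the observable and the score are jointly normal with correlation in $[0,1)$. Standardize the observable, replace the score by its standardized residual, and rescale utilities and $\delta$. Intercepts do not matter when the class size is fixed.} The college's \emph{loss} is the amount by which its payoff falls short of the first best. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

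For comparison, define the \emph{separable benchmark} by removing the constraint on class size and subtracting from each utility the constant that makes that party want a mass $K$ of students. This is an instance of DFK's model in which both parties have the same ideal classes as here.

\begin{proposition}
\label{prop:normal}
Consider \eqref{eq:normal} with $\gamma$, $\delta$, and $K$ fixed, and let $\eps\to0$.
\begin{enumerate}
\item With a fixed class size, the minimal loss under test mandatory is of exact order $\eps^2$. So is the minimal loss over all mechanisms in the separable benchmark.
\item With a fixed class size, the minimal loss $\Lambda(\eps)$ over all mechanisms satisfies
\[
\lim_{\eps\downarrow0}\ \eps\log\Lambda(\eps)=-2\Big(\gamma+\frac1\gamma\Big),\qquad
\lim_{\eps\uparrow0}\ |\eps|\log\Lambda(\eps)=-\frac14\Big(\gamma+\frac1\gamma\Big).
\]
Both rates are achieved by admitting the college's ideal class and having rejected students withhold their scores.
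\end{enumerate}
\end{proposition}

At a large observable $x$, almost everyone is admitted, and the rejected students average about $1/(\gamma x)$ below the cutoff. The parties' valuations of the marginal student differ by about $\eps x$. These two quantities are comparable only when $x$ is of order $|\eps|^{-1/2}$. A suitable price for society therefore confines disagreement to the far tails of the applicant pool.

The exponent is eight times as large when the college underweights the test. In that case the college is lenient at high observables, which are exactly where rejected students are bunched near the cutoff. Those students then look weak to society in any case.

\subsection{Who Gains from Test Optional?}

In DFK's model, the optimal policy weakly harms society, and it weakly harms every group about which the college is more selective than society. Both conclusions can fail when seats are scarce.

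\begin{example}
\label{ex:welfare}
There are three groups of mass $1/3$, with raw scores uniform on $[0,100]$. Let $K=2/3$ and $\delta=1$, with the following utilities.
\[
\begin{array}{c|ccc}
&\text{Group }0&\text{Group }1&\text{Group }2\\ \hline
u^c&100&t&t-35\\
u^s&0&t-35&t
\end{array}
\]
Under test mandatory, the college admits all of group 0 and uses a cutoff of $50$ in the other two groups. Every optimal simple policy admits all of group 0, uses a cutoff of $55$ in group 1, and uses a cutoff of $45$ in group 2. The Appendix verifies these claims.
\end{example}

\paragraph{How are students affected?} Society wants all of group 2, so the college is the more selective party there. Yet members of that group with scores between $45$ and $50$ are admitted only under test optional. Pooling silences society about marginal rejections in group 1 but not in group 2, and the college moves seats to where objections remain.

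\paragraph{How is society affected?} The seats that move have mass $1/60$. Society values their former occupants at $17.5$ on average and their new occupants at $47.5$, so its utility rises by $1/2$. There is a general limit to such gains. Since the test-mandatory class maximizes \eqref{eq:mandatory}, any class that raises $W^s$ must lower $W^c$. Society can therefore benefit only when the college accepts a class it likes less in return for lower disagreement.

\section{Conclusion}
\label{sec:conclusion}

The form of DFK's optimal policy does not depend on separability, linearity, a single audience, or one-shot submission. Once a lottery for waivers is allowed, it suffices for arbitrary composition preferences. Under Assumption \ref{ass:concave}, finitely many prices determine the policy, and the lottery is needed in at most $k$ groups. The consequences of the policy do depend on separability. When critics must fill the same seats as the college, hiding rejected students' scores can remove their influence entirely, and it can also redirect seats in a way they welcome.

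Several restrictions remain. We have not treated finite applicant pools or aggregate randomization, where one student's record can be informative about another. We have excluded atoms in the score distribution, which DFK allow, although their written proofs of the main result assume densities. We have also assumed that all parties weakly prefer higher scores and that composition preferences depend only on admission rates by observable. An audience that cared nonlinearly about the scores of the class as a whole would fall outside Proposition \ref{prop:simple}.

\newpage
\appendix
\begin{center}
\LARGE\textbf{Appendix}
\end{center}

\section{Proofs}

\subsection{Proofs for Section \ref{sec:analysis}}

Consider functions $v(x,t)=u(x,t)-r(x)$, where $u$ is integrable and nondecreasing in $t$, and $r$ is real-valued and measurable. Given a mechanism $M$, put $m:=\E[u\mid R]-r(x)$. Because the record shows $x$, any class $b$ selected by a rule $\beta$ satisfies $\E[\beta(R)m\mid x]=\int bv$. Define
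\begin{equation}
\label{eq:d}
d_M(x;v):=\E[(1-A)m^++Am^-\mid x]=\E[m^+\mid x]-\int av .
\end{equation}
For a simple policy this equals
\begin{equation}
\label{eq:dsimple}
p\Big(\int v\Big)^-+(1-p)\bigg[\Big(\int_0^\tau v\Big)^++\int_\tau^1v^-\bigg].
\end{equation}
The three terms come from students with waivers, rejected students, and submitters.

\begin{lemma}
\label{lem:pointwise}
For each mechanism $M$ with class $a$, there is a simple policy $M'$ with $\tau>0$ and class $a'$ such that $q_{a'}=q_a$ and, for every $v$ as above,
\[
\int a'v\ge\int av\qquad\text{and}\qquad d_{M'}(x;v)\le d_M(x;v).
\]
\end{lemma}

\begin{proof}
Write $q=q_a$. Where $q=1$, set $p=\tau=1$. Elsewhere set $p(x):=\operatorname{ess\,sup}_tn(x,t)$, which is measurable because it equals $\lim_{l\to\infty}(\int n^l)^{1/l}$. By \eqref{eq:IC}, in both cases
\[
n\le p\le a\quad\text{for almost every }t .
\]
In particular $p\le q$, so where $q<1$ we may set $\tau:=(1-q)/(1-p)\in(0,1]$. The class $a'=p+(1-p)\ind\{t>\tau\}$ has admission rates $q$.

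The difference $a'-a$ is nonpositive below $\tau$, is nonnegative above $\tau$, and integrates to zero. Hence
\begin{equation}
\label{eq:rearrange}
\int(a'-a)f\ge0\qquad\text{for every integrable nondecreasing }f .
\end{equation}
Indeed, $a'=a$ almost everywhere if $\tau=1$, and $(a'-a)(f-f(\tau))\ge0$ otherwise. Taking $f=v$ gives the first inequality of the lemma.

For rejected students, Jensen's inequality and \eqref{eq:rearrange} give
\[
\E[(1-A)m^+\mid x]\ge\Big(\int(1-a)v\Big)^+\ge\Big(\int(1-a')v\Big)^+=(1-p)\Big(\int_0^\tau v\Big)^+ .
\]
For admitted students, $m=v(x,t)$ when $S=1$. Applying Jensen's inequality on the event $\{A=1,S=0\}$,
\begin{align*}
\E[Am^-\mid x]&\ge\Big(\int nv\Big)^-+\int(a-n)v^-\\
&=\Big(\int nv\Big)^-+\int(p-n)v^-+\int(a-p)v^-\\
&\ge p\Big(\int v\Big)^-+\int(a'-p)v^- .
\end{align*}
The last line uses $p-n\ge0$ and the sublinearity of $y\mapsto y^-$ for the first two terms, and \eqref{eq:rearrange} with $f=-v^-$ for the third. Since $\int(a'-p)v^-=(1-p)\int_\tau^1v^-$, the two bounds sum to \eqref{eq:dsimple}.
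\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:simple}]
\emph{Part 1.} Take $M'$ from Lemma \ref{lem:pointwise}. The lemma gives $W^c(a')\ge W^c(a)$. Fix an audience $j$ and a class $b'$ selectable under $M'$, with admission rates $q'$. We construct a class $b$, selectable under $M$ and with the same rates $q'$, such that
\begin{equation}
\label{eq:transfer}
\int(b-a)u^j\ge\int(b'-a')u^j .
\end{equation}
Where $q'(x)\in\{0,1\}$, take $\beta=q'(x)$. Then $b=b'$, and \eqref{eq:transfer} follows from the lemma.

Elsewhere, let $r(x)$ be the lowest $(1-q'(x))$-quantile of $\E[u^j\mid R]$ given $x$ under $M$. Put $v=u^j-r$, with $m$ as above. Let $\beta=1$ when $m>0$ and $\beta=0$ when $m<0$. When $m=0$, let $\beta$ take a value, depending only on $x$, that makes $\E[\beta\mid x]=q'(x)$. These choices are measurable, and $\beta m=m^+$. By \eqref{eq:d} and the lemma,
\[
\int(b-a)v=d_M(x;v)\ge d_{M'}(x;v)\ge\int(b'-a')v .
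\]
Since $\int(b-a)=\int(b'-a')$, the terms in $r(x)$ cancel, which proves \eqref{eq:transfer}.

The composition terms of $b$ and $b'$ agree, as do those of $a$ and $a'$. Thus $W^j(b)-W^j(a)\ge W^j(b')-W^j(a')$. Taking the supremum over $b'$ shows that $D^j$ is weakly lower under $M'$.

\emph{Part 2.} Let $(p',\tau')$ dominate $(p,\tau)$, with $\tau,\tau'>0$ and common admission rates $q$. Where $q=1$, we have $p=p'=1$. For the remaining observables, we test dominance using preferences with every $w^i\equiv0$.

First, $\int(1-a)t=(1-q)^2/(2(1-p))$ is strictly increasing in $p$. Taking $u^c=t\,\ind\{p'(x)>p(x)\}$ shows that $p'\le p$.

Next suppose that $p'<p$ with positive probability. Since $p\le q$, there is $h\in(0,1)$ for which the set
\[
X_h:=\{x:p'<p\text{ and }(1-p')h>1-q\}
\]
has positive probability. Give an audience zero utility outside $X_h$. On $X_h$, give it utility $-1$ for $t\le h$ and $h/(1-h)$ for $t>h$. This utility has mean zero, so \eqref{eq:dsimple} equals $((1-p)h-(1-q))^+$. On $X_h$ that expression is strictly larger at $p'$ than at $p$, contradicting dominance. Hence $p'=p$, and equal admission rates imply equal classes.

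Finally, suppose a mechanism dominates $(p,\tau)$. By part 1 it is itself dominated by a simple policy with a positive cutoff. That policy dominates $(p,\tau)$ and so coincides with it. All the payoff inequalities are therefore equalities.
\end{proof}

For the next lemma, fix prices and an observable $x$. By \eqref{eq:dsimple}, a simple policy $M$ satisfies
\[
\int av^c-\sum_j\delta_jd_M(x;v^j)=p\,\pi_w+(1-p)\pi(\tau),
\]
where
\[
\pi_w:=\int v^c-\sum_j\delta_j\Big(\int v^j\Big)^-,\qquad
\pi(\tau):=\int_\tau^1v^c-\sum_j\delta_j\bigg[\Big(\int_0^\tau v^j\Big)^++\int_\tau^1(v^j)^-\bigg].
\]

\begin{lemma}
\label{lem:virtual}
The function $\Psi(x,\cdot)$ is nondecreasing, $\pi(\tau)=\pi(0)-\int_0^\tau\Psi$, and $\pi_w=\pi(0)+B(x)$. Consequently $\pi$ is continuous and concave, and
\[
p\,\pi_w+(1-p)\pi(\tau)\le V(x),
\]
with equality if and only if conditions (a) and (b) of Proposition \ref{prop:optimal} hold at $x$.
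\end{lemma}

\begin{proof}
Let $I^j(t):=\int_0^tv^j$. This function is convex and $I^j(0)=0$, so $\{I^j>0\}$ is an upper interval. On that interval $v^j>0$. It follows that $v^j\ind\{I^j>0\}$ is nondecreasing and that its integral from $0$ to $\tau$ is $I^j(\tau)^+$. Also,
\[
v^j\,\ind\{j\text{ not silent}\}=v^j\,\ind\{I^j>0\}-(v^j)^- .
\]
Both terms on the right are nondecreasing, so $\Psi$ is nondecreasing. Integrating the identity gives $\pi(0)-\pi(\tau)=\int_0^\tau\Psi$. The formula for $\pi_w$ follows from $\int v^--(\int v)^-=\min\{\int v^+,\int v^-\}$.

Now $-\int_0^\tau\Psi\le C(x)$, with equality exactly when $\Psi\le0$ below $\tau$ and $\Psi\ge0$ above $\tau$. Since $V(x)=\pi(0)+\max\{B(x),C(x)\}$, the last claim follows.
\end{proof}

We use Fenchel's duality theorem \citep[Theorem 31.1]{Rockafellar} in the following form. Let $N$ be finite and concave on a convex set $Z\subset\Reals^k$. Let $\omega:\Reals^k\to[-\infty,\infty)$ be concave and finite at some interior point of $Z$. Then
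\begin{equation}
\label{eq:fenchel}
\sup_{z\in Z}\{N(z)+\omega(z)\}=\min_{r\in\Reals^k}\Big\{\sup_{z\in Z}[N(z)-r\cdot z]+\sup_{z\in\Reals^k}[\omega(z)+r\cdot z]\Big\}.
\end{equation}
The theorem requires the relative interiors of the two domains to meet. They do, because an open set that meets a convex set also meets its relative interior.

\begin{proof}[Proof of Proposition \ref{prop:optimal}]
By Proposition \ref{prop:simple}, it suffices to optimize over simple policies.

\emph{Step 1: the audiences' prices.} Fix a feasible mechanism $M$ with class $a$ and statistics $z$. For $z'\in Z$, let $N(z')$ be the supremum of $\E[bu^j]$ over selectable classes with statistics $z'$. Selectable classes form a convex set that includes every class depending only on $x$. So $N$ is concave on $Z$, with $|N|\le\E|u^j|$. By \eqref{eq:d},
\[
\sup_{z'\in Z}[N(z')-r\cdot z']=\E[d_M(x;u^j-r\cdot g)]+\E[au^j]-r\cdot z .
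\]
Applying \eqref{eq:fenchel} with $\omega=\omega^j$ yields
\begin{equation}
\label{eq:dual}
D^j=\min_{r\in\Reals^k}\Big\{\E[d_M(x;u^j-r\cdot g)]+\sigma^j(r)-r\cdot z-\omega^j(z)\Big\}.
\end{equation}

The minimizers are bounded independently of $M$. To see this, let $Z$ contain the closed ball of radius $\eta>0$ around $z_0$. The expression minimized in \eqref{eq:fenchel} is then at least $\eta|r|-\E|u^j|+\omega^j(z_0)$. Its minimum is at most $\E|u^j|+\sup_Z\omega^j$, which is finite because $Z$ is bounded and $\omega^j$ is upper semicontinuous.

For a simple policy $M$, define
\begin{align}
\Gamma(M;\lambda,\rho)&:=\E\Big[\int av^c-\sum_j\delta_jd_M(x;v^j)\Big],\notag\\
\Pi(M,\rho)&:=\Gamma(M;\lambda,\rho)+\Omega(z)+(\lambda+\bar\rho)\cdot z-\sum_j\delta_j\sigma^j(\rho^j).\label{eq:Pi}
\end{align}
The terms in $\lambda$ cancel in \eqref{eq:Pi}. The value of $\Pi$ is $-\infty$ if $M$ is infeasible or $\rho\notin\mathcal P$. By \eqref{eq:dual}, the payoff of a feasible policy is
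\begin{equation}
\label{eq:U}
U(M)=\max_{\rho\in\mathcal P}\Pi(M,\rho),
\end{equation}
and the maximizers lie in a closed ball that does not depend on $M$.

\emph{Step 2: existence.} Describe a simple policy by $(p,q)$, where $q$ is its admission rate. The set $\mathcal K:=\{(p,q):0\le p\le q\le1\}$ is convex and weakly compact in $L^2(F)\times L^2(F)$. The integrand of $\Gamma$ is
\[
p\,\pi_w+(1-p)\,\pi\Big(\frac{1-q}{1-p}\Big),
\]
with the second term read as zero when $p=1$. That term is the perspective of a bounded, continuous, concave function, so the integrand is continuous and concave in $(p,q)$. Its absolute value is at most $\int|v^c|+\sum_j\delta_j\int|v^j|$, which is integrable in $x$. By dominated convergence, $\Gamma$ is norm continuous on $\mathcal K$. Being concave, it is weakly upper semicontinuous. Likewise $z=\E[qg]$ is affine and norm continuous on $\mathcal K$, and hence weakly continuous there.

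By \eqref{eq:d}, $\Gamma$ is Lipschitz in $\rho$, uniformly over policies. The functions $\Omega$ and $-\sigma^j$ are upper semicontinuous. Thus $\Pi$ is jointly upper semicontinuous on the product of $\mathcal K$ and the ball from Step 1, and it attains its maximum there. The maximum is finite because a policy with statistics $z_0$ is feasible. By \eqref{eq:U}, an optimal policy exists, and its payoff is $U^*=\max_{\rho\in\mathcal P}\sup_M\Pi(M,\rho)$.

\emph{Step 3: the college's prices.} Fix $\rho\in\mathcal P$. For $z\in Z$, let $N(z)$ now be the supremum of $\Gamma(M;0,\rho)$ over simple policies with statistics $z$. By Step 2, $N$ is finite and concave. For every $\lambda$,
\[
\sup_{z\in Z}[N(z)-\lambda\cdot z]=\sup_M\Gamma(M;\lambda,\rho)=\E[V].
\]
The last equality follows from Lemma \ref{lem:virtual}, whose bound is attained by the measurable policy $p=\ind\{B>C\}$, $\tau=\int\ind\{\Psi<0\}$. Applying \eqref{eq:fenchel} with $\omega(z)=\Omega(z)+\bar\rho\cdot z$ gives
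\[
\sup_M\Pi(M,\rho)=\min_\lambda\mathcal L(\lambda,\rho).
\]
Together with Step 2, this proves part 1.

\emph{Step 4: characterization.} Whenever $\rho\in\mathcal P$ and $\mathcal L(\lambda,\rho)$ is finite,
\begin{equation}
\label{eq:gap}
\mathcal L(\lambda,\rho)-\Pi(M,\rho)=\big[\E[V]-\Gamma(M;\lambda,\rho)\big]+\big[\sigma(\lambda+\bar\rho)-\Omega(z)-(\lambda+\bar\rho)\cdot z\big].
\end{equation}
Both brackets are nonnegative. The first is zero if and only if (a) and (b) hold, and the second is zero if and only if (c) holds.

If $M$ is optimal, choose $\rho$ attaining \eqref{eq:U} and $\lambda$ minimizing $\mathcal L(\cdot,\rho)$. These prices solve \eqref{eq:maxmin} and make \eqref{eq:gap} zero, so (a)--(c) hold. Conversely, if (a)--(c) hold at a solution of \eqref{eq:maxmin}, then $\Pi(M,\rho)=U^*$. So $M$ is feasible, and it is optimal by \eqref{eq:U}. This proves part 2.

\emph{Step 5: removing lotteries.} Take an optimal $(p,\tau)$ with prices as in part 2, and let $X_0:=\{0<p<1\}$. On $X_0$ we have $B=C$, and $\tau$ satisfies (b). Consider the measurable $p':\mathcal X\to[0,1]$ that equal $p$ outside $X_0$ and satisfy $\E[p'\tau g]=\E[p\tau g]$. Every such $(p',\tau)$ has the same statistics as $(p,\tau)$ and satisfies (a)--(c), so it is optimal. These $p'$ form a nonempty, convex, weakly compact set, which has an extreme point $p^*$ by the Krein--Milman theorem.

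Suppose $\{0<p^*<1\}$ contains disjoint sets $X_1,\dots,X_{k+1}$ of positive probability. After shrinking them, we may assume that $p^*$ is bounded away from $0$ and $1$ on each. The $k+1$ vectors $\E[\tau g\ind_{X_l}]\in\Reals^k$ satisfy a nontrivial linear relation, with coefficients $\alpha_l$. Adding or subtracting a small multiple of $\sum_l\alpha_l\ind_{X_l}$ keeps $p^*$ in the set, which contradicts extremality. Hence $\{0<p^*<1\}$ is, up to a null set, a union of at most $k$ atoms. This proves part 3.
\end{proof}

\subsection{Proofs for Section \ref{sec:further}}

With a fixed class size, $\sigma^s(\rho)=\rho K$, and \eqref{eq:dual} becomes
\begin{equation}
\label{eq:dualK}
D^s=\min_{\rho\in\Reals}\E[d_M(x;u^s-\rho)] .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:firstbest}]
\emph{Part 1.} By \eqref{eq:mandatory}, the test-mandatory class is the mass $K$ with the highest $u^c+\delta u^s$. Let $\tau^*$ be its cutoffs. It differs from society's ideal class and has the same mass, so $\tau^*>\tau^s>0$ with positive probability.

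The simple policy $(0,\tau^*)$ admits the same class. Under that policy society has a best selectable class, obtained by taking the mass $K$ with the highest posterior values and randomizing at ties. Any selectable class is constant in $t$ below $\tau^*(x)$, so this one differs from society's ideal class. Since the ideal class is unique, the supremum in \eqref{eq:D} is strictly lower than under test mandatory.

\emph{Part 2.} Under test mandatory, disagreement is zero only at society's ideal class, which gives the first claim. If any mechanism attains the first best, Proposition \ref{prop:simple} shows that a simple policy with $\tau>0$ does. To admit the college's ideal class, that policy must have $p=0$ and $\tau=\tau^c$ where $\tau^c>0$, and $p=1$ where $\tau^c=0$. By \eqref{eq:dsimple} and \eqref{eq:dualK}, its disagreement is zero if and only if \eqref{eq:FB} holds for some $\rho$.

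\emph{Part 3.} By continuity and interiority, $u^s(x,\tau^s(x))$ has a common value $\rho_0$ across observables of positive probability. Each mean $\E[u^s\mid x,t\le\tau^s(x)]$ is strictly below $\rho_0$. Choose $\rho$ strictly between the largest of these means and $\rho_0$. Then \eqref{eq:FB} holds whenever $\tau^c$ is close enough to $\tau^s$.

If $\sup|u^c-u^s|\le\eta$, the college's admission threshold in units of $u^c$ is within $\eta$ of $\rho_0$. Its ideal class therefore includes all students with $u^s>\rho_0+2\eta$ and excludes all with $u^s<\rho_0-2\eta$. Thus $\tau^c\to\tau^s$ as $\eta\to0$, uniformly over such $u^c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
We use raw scores, so cutoffs lie in $[-\infty,\infty]$. Let
\[
h:=|\eps|,\qquad f(r):=\sqrt{1+r^2},\qquad \kappa_\eps:=f(\gamma+\eps)\,\Phi^{-1}(1-K).
\]
The college's ideal class $a^c$ admits scores above $\theta(x):=\kappa_\eps-(\gamma+\eps)x$. Given a mechanism $M$ and a function $y(x)$, define
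\begin{equation}
\label{eq:ell}
\ell(x):=\E\big[\,|a^c-a|\,|t-\theta|\ \big|\ x\big]+\delta\,d_M(x;\,t-\theta+y).
\end{equation}
The first term is the college's loss from misallocation, and the second is its disagreement cost. Both are nonnegative. For a simple policy, $\ell(x)$ is an average of its values under a waiver and under a cutoff. By Proposition \ref{prop:simple}, lower bounds need only be proved for these two options.

\emph{Part 1.} Let $\nu:=\varphi(\Phi^{-1}(1-K))$. The best class of mass $K$ for the utility $rx+t$ is worth $\nu f(r)$. By \eqref{eq:mandatory}, the test-mandatory loss is
\[
\nu\Big[f(\gamma+\eps)+\delta f(\gamma)-(1+\delta)f\Big(\gamma+\frac{\eps}{1+\delta}\Big)\Big]
=\frac{\nu\delta f''(\gamma)}{2(1+\delta)}\,\eps^2+O(h^3),
\]
and $f''(\gamma)>0$.

In the separable benchmark, the loss is $\E[\ell]$ with $y(x)=\kappa_\eps-\kappa_0-\eps x$. Admitting $a^c$ with all scores visible causes disagreement only when $|t-\theta|\le|y|$, and then at most $|y|$. So the minimal loss is $O(\E[y^2])=O(h^2)$.

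For the reverse bound, choose a constant $c_0$ with $|\kappa_\eps-\kappa_0|\le c_0h$. Where $\operatorname{sgn}(\eps)x\in[c_0+1,c_0+2]$, we have $y\le-h$, and $\theta$ is bounded. At these observables a waiver costs at least $\E[(\theta-t)^+\mid x]$, which is bounded away from zero. Under a cutoff, each student with $t\in(\theta,\theta+h)$ is either rejected or admitted with a visible score. That student costs at least $\min\{t-\theta,\ \delta(\theta+h-t)\}$. Integrating gives a positive constant times $h^2$.

\emph{Part 2.} Rescale by writing $x=\xi/\sqrt h$, and write society's price as $\rho=\kappa_\eps-r\sqrt h$. Then $u^s-\rho=t-\theta+y$, with
\[
y=\sqrt h\,\big(r-\operatorname{sgn}(\eps)\,\xi\big).
\]
Any feasible class has the same mass as $a^c$, so $W^c(a^c)-W^c(a)=\E[|a^c-a|\,|t-\theta|]$. By \eqref{eq:dualK}, the loss of a feasible mechanism is therefore $\min_{r\in\Reals}\E[\ell]$.

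Let $G(\theta):=\theta-\E[t\mid t\le\theta]=\theta+\varphi(\theta)/\Phi(\theta)$. We use three standard facts about the normal distribution. First, $G(\theta)>\theta^+$. Second, $G'(\theta)=\operatorname{Var}(t\mid t\le\theta)\in(0,1)$. Third, $|\theta|G(\theta)\to1$ as $\theta\to-\infty$, by the expansion of Mills' ratio. Since $\kappa_\eps$ is bounded, the third fact implies
\begin{equation}
\label{eq:mills}
\frac{G(\theta(\xi/\sqrt h))}{\sqrt h}\longrightarrow\frac1{\gamma\xi}\qquad\text{uniformly for $\xi$ in compact subsets of }(0,\infty).
\end{equation}
Define $\xi^*:=2/\sqrt\gamma$ when $\eps>0$, and $\xi^*:=1/\sqrt{2\gamma}$ when $\eps<0$. The two limits in the proposition both say that
\begin{equation}
\label{eq:rate}
h\log\Lambda(\eps)\longrightarrow-\tfrac12(1+\gamma^2)(\xi^*)^2 .
\end{equation}

\emph{Upper bound.} Use the policy $p=0$, $\tau=\theta$, and fix $r\in(0,\xi^*)$. There is no misallocation, so
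\begin{equation}
\label{eq:ellFB}
\ell(x)/\delta=\Phi(\theta)\,(y-G(\theta))^++\E\big[(t-\theta+y)^-\ind\{t>\theta\}\mid x\big].
\end{equation}
We claim that, for small $h$, this vanishes whenever $|\xi|\le r$. In that range $0\le y\le2r\sqrt h$, so it suffices to show $y\le G(\theta)$. Choose $\xi_0\in(0,r)$ with $1/(\gamma\xi_0)>2r$. For $\xi\le\xi_0$, monotonicity of $G$ and \eqref{eq:mills} at $\xi_0$ give $G(\theta)>2r\sqrt h$. For $\xi\in[\xi_0,r]$, compactness and \eqref{eq:mills} reduce the claim to
\[
r-\operatorname{sgn}(\eps)\,\xi<\frac1{\gamma\xi}.
\]
When $\eps>0$, this holds because $\xi+1/(\gamma\xi)\ge2/\sqrt\gamma>r$. When $\eps<0$, it holds because $r+\xi\le2r<1/(\gamma r)\le1/(\gamma\xi)$.

Now take $|\xi|>r$. Uniformly in this range, $|y|\le2h|x|$ and $\theta=-(\gamma+o(1))x$. If $x>0$, then $\theta<0$, and \eqref{eq:ellFB} is at most $|y|\,\Phi(\theta+|y|)$. If $x<0$, then $G(\theta)>\theta>|y|$, so the first term vanishes and the second is at most $|y|\,\Phi(-\theta)$. For any fixed $\gamma'\in(0,\gamma)$ and small $h$, both cases give
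\[
\ell(x)/\delta\le|y|\,\Phi(|y|-|\theta|)\le|x|\exp(-\gamma'^2x^2/2).
\]
Integrating against $\varphi(x)$ over $|x|>r/\sqrt h$ bounds the policy's loss by
\[
\delta\exp\Big(-\frac{(1+\gamma'^2)r^2}{2h}\Big).
\]
Letting $\gamma'\uparrow\gamma$ and $r\uparrow\xi^*$ proves the upper bound in \eqref{eq:rate}, and does so for the policy named in the proposition.

\emph{Lower bound.} Fix $\zeta>0$. We first find nondegenerate compact intervals $H_1$ and $H_2$ within $[-\xi^*-2\zeta,\,\xi^*+2\zeta]$ such that, for small $h$ and every $r\in\Reals$, one of the following holds:
\[
\text{(i) }\ y\le-\tfrac{\zeta}{8}\sqrt h\ \text{ for all }\xi\in H_1;\qquad
\text{(ii) }\ y-G(\theta)\ge\tfrac{\zeta}{8}\sqrt h\ \text{ for all }\xi\in H_2 .
\]
Let $H_1:=\operatorname{sgn}(\eps)\,[\xi^*+\zeta,\,\xi^*+2\zeta]$. Then (i) holds whenever $r\le\xi^*+\zeta/2$. The function $\operatorname{sgn}(\eps)\xi+1/(\gamma\xi)$ takes the value $\xi^*$ at $\xi=\xi^*/2$ when $\eps>0$, and at $\xi=\xi^*$ when $\eps<0$. Let $H_2\subset(0,\xi^*+2\zeta]$ be a compact interval around that point on which the function is at most $\xi^*+\zeta/4$. By \eqref{eq:mills}, for small $h$, (ii) holds for all $r>\xi^*+\zeta/2$.

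On $H_1\cup H_2$ we have $|\theta|=O(h^{-1/2})$. Hence, for small $h$, $\varphi(t)\ge\varphi(\theta)/2$ whenever $|t-\theta|\le2h$. Take an observable in the interval on which (i) or (ii) holds. There are three cases.
\begin{itemize}
\item The college uses a waiver, or a cutoff with $|\tau-\theta|\ge h$. An interval of scores of length $h$ adjacent to $\theta$ is misallocated, so the first term of \eqref{eq:ell} is at least $h^2\varphi(\theta)/4$.
\item The cutoff has $|\tau-\theta|<h$, and (i) holds. Students with $t\in(\theta+h,\theta+2h)$ are admitted with visible scores. Their net utility to society is at most $2h-\zeta\sqrt h/8\le-h$. So $d_M\ge h^2\varphi(\theta)/2$.
\item The cutoff has $|\tau-\theta|<h$, and (ii) holds. The rejected pool includes $(\theta-2h,\theta-h)$, so its conditional mass is at least $h\varphi(\theta)/2$. Its mean score is $\tau-G(\tau)\ge\theta-G(\theta)-h$, because $0<G'<1$. Its mean net utility to society is thus at least $\zeta\sqrt h/8-h\ge h$. Again $d_M\ge h^2\varphi(\theta)/2$.
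\end{itemize}
In every case $\ell(x)\ge\min\{1,\delta\}\,h^2\varphi(\theta)/4$. These bounds are uniform in $r$ and in the policy. Therefore
\begin{align*}
\Lambda(\eps)&\ge\frac{\min\{1,\delta\}\,h^2}{4}\ \min_{l=1,2}\int_{H_l/\sqrt h}\varphi(x)\varphi(\theta(x))\dd x\\
&\ge\exp\Big(-\frac{(1+\gamma^2)(\xi^*+2\zeta)^2+o(1)}{2h}\Big).
\end{align*}
Letting $\zeta\downarrow0$ completes the proof of \eqref{eq:rate}.
\end{proof}

\begin{proof}[Verification of Example \ref{ex:welfare}]
The sum $u^c+u^s$ is $100$ in group 0 and $2t-35$ in the other groups. The mass $2/3$ with the highest sum consists of group 0 and all others with $t>50$. By \eqref{eq:mandatory}, this is the test-mandatory class.

Under any mechanism, students with positive posterior value to society belong to groups 1 and 2, so they have mass at most $2/3$. Students with nonnegative posterior value include groups 0 and 2, so they have mass at least $2/3$. Society can thus select all of the former and fill its remaining seats at zero value. Hence $\rho=0$ attains \eqref{eq:dualK} for every feasible mechanism, and $U(M)=\Pi(M,0)$ for every feasible simple policy.

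Take $\rho=0$ and $\lambda=55$.
\begin{itemize}
\item In group 0, $\Psi=45$, so conditions (a) and (b) require admitting everyone.
\item In group 1, society is silent on $(35,70]$. Thus $\Psi=t-55$ on that interval and $\Psi=2t-90$ elsewhere. Here $B=6.125$ and $C\ge\int_0^{35}(90-2t)\dd t/100=19.25$. The conditions require $p=0$ and $\tau=55$.
\item In group 2, society is never silent, so $\Psi=2t-90$ and $B=0<C$. The conditions require $p=0$ and $\tau=45$.
\end{itemize}
The resulting class has mass $(1+0.45+0.55)/3=2/3$, so (c) holds. By \eqref{eq:gap}, this policy earns $\mathcal L(55,0)$, and any feasible simple policy with a different class earns strictly less.
\end{proof}

\end{document}
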